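# The large sample limit of rank constrained least squares semidefinite programming for supervised distance preserving projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervised distance preserving projection (SDPP) is equivalent to a rank constrained least squares semidefinite program (RCLSSDP). We ask which subspace its global minimizer estimates, and whether keeping the rank constraint improves on the convex relaxation. For covariates with bounded support and any positive level of response noise, the minimizer solves in the limit an explicit problem on the Grassmannian in which the regression function does not appear. On a cube of dimension at least four, the relaxation recovers the relevant coordinates, while the rank constrained minimizer overlaps with them only as much as a random subspace does. On ellipsoids, under an explicit condition, the two models select the longest and the shortest axes respectively. For smooth densities and ball neighborhoods, their biases have opposite signs and ratio $(d+2)/2$. We also bound from below the number of iterations that the inexact proximal DC algorithm needs to leave the subspace of the relaxation. Finally, subtracting one computable scalar from the data vector makes both models consistent.

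## 1 Introduction

Supervised dimension reduction looks for a few linear combinations of the covariates that explain the response. Given pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^m$ and neighborhoods $\mathcal N(i)$, the SDPP of Zhu, Similä and Corona [1] chooses $W\in\mathbb R^{d\times r}$ so that projected distances between neighbors match the distances between their responses. In terms of $U=WW^\top$ it minimizes

$$
J(U)=\frac1n\sum_{i=1}^n\sum_{j\in\mathcal N(i)}\Big((x_j-x_i)^\top U(x_j-x_i)-\|y_j-y_i\|^2\Big)^2 \tag{1}
$$

subject to $U\succeq0$ and $\operatorname{rank}U\le r$.

The semidefinite formulations in [1, 2] drop the rank constraint. Ding, Song and Yu [3] argued that this may harm the projection. They kept the constraint, penalized it by a difference of convex (DC) functions as in [4], and designed an inexact proximal DC algorithm with sieving strategy (s-iPDCA). Following them, we call the rank constrained model RCSDPP and the relaxed model SSDPP. Their comparison of the two models is experimental. To our knowledge, the large sample limit of neither model has been determined.

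Statistical guarantees exist for other low rank metric learning problems [5, 6]. They concern labels generated by an underlying metric, and the compared points do not approach one another as the sample grows. In (1), neighbors are at a distance $h\to0$. The regression function then contributes $O(h^2)$ to $\|y_j-y_i\|^2$, while the noise contributes a constant. To leading order all $r$-dimensional subspaces fit this constant equally well, so the answer depends on how the tie is broken.

Several ingredients of our analysis have precedents. The natural target is an averaged outer product of gradients [7, 8]. Boundary corrections were obtained for moments of nearest neighbor distances in [9] and for local covariance matrices in [10]. We use the same half-space approximation, but need the directional moments of order four. Hofmeyr [11] relates nearest neighbor covariances to a density information matrix, and a differently weighted version of that matrix appears below. Estimating the noise level by extrapolating squared response differences is the idea of the Gamma test [12].

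Our contributions have four parts.

1. For bounded supports, with nearest neighbor or ball neighborhoods, we derive the limit problems of both models (Theorem 1). We solve them on cubes, where the rank constraint destroys consistency, and on ellipsoids, where it reverses the choice of axes (Theorems 5 and 6).
2. For smooth densities, with ball neighborhoods, we show that the rank constraint reverses the sign of the bias (Theorem 2).
3. We prove that the s-iPDCA, started from the relaxation, changes its subspace only slowly (Theorem 3).
4. We give a consistent correction which is again an RCLSSDP (Theorem 4).

We use the following notation. The integers $1\le r<d$ are fixed. Symmetric $d\times d$ matrices carry the trace inner product and the Frobenius norm. The set of orthogonal projectors of rank $r$ is $\mathcal P_r$. A projector onto $r$ leading eigenvectors of $V$ is denoted by $\Pi_r(V)$; equivalently, it maximizes $\langle P,V\rangle$ over $\mathcal P_r$. We write $X\simeq Y$ if $X-Y$ is a multiple of $I$, and put
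$$\mathcal T_0V=(\operatorname{tr}V)I+2V.$$
The unit ball has volume $\omega$, and $\operatorname{av}[\cdot]$ is the average over $z$ in this ball. The distribution function of one coordinate of a uniform point of the ball is $F$, so $F'(w)\propto(1-w^2)^{(d-1)/2}$ on $[-1,1]$. A random sequence *approaches* a set if its distance to the set tends to zero in probability. Constants $C$ do not depend on $n$.

## 2 Rank constrained SDPP with nearly isotropic data

The observations are independent copies of $(x,f(x)+\xi)$. The covariate $x$ has density $p$, and $f$ is $C^1$ with bounded Jacobian $Df$. The noise $\xi$ is independent of $x$, with $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2=\sigma^2$ and $\mathbb E\|\xi\|^4<\infty$.

Let $k\to\infty$ and $k/n\to0$. This includes the choice $k=\operatorname{round}(\log n)$ of [3]. Define $h$ by $n\omega h^d=k$. A parameter $\vartheta$ distinguishes two neighborhood rules:

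- $\vartheta=0$: $\mathcal N(i)$ consists of the other points within distance $h$ of $x_i$;
- $\vartheta=1$: $\mathcal N(i)$ consists of the $k$ nearest neighbors of $x_i$.

We consider two classes of designs.

**(B)** The support of $p$ is $\overline\Omega$, where $\Omega$ is a bounded domain with $C^2$ boundary or the interior of a convex polytope. On $\overline\Omega$ the density is positive and $C^1$. Either rule is allowed.

**(S)** The density is bounded and belongs to $H^1(\mathbb R^d)$, and $\vartheta=0$.

Since $nh^d\to\infty$, we always have $nh^2\to\infty$. Some results require $nh^4\to\infty$, which is automatic for $d\ge4$.

On an edge $(i,j)$ put $z=(x_j-x_i)/h$ and $b=\|y_j-y_i\|^2$. Let $E_n$ denote the sum over all directed edges divided by $nk$. With $V=h^2U$, the function $J/k$ differs by a constant from

$$
L_n(V)=\langle V,\mathcal T_nV\rangle-2\langle B_n,V\rangle,\qquad
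\mathcal T_nV=E_n[(z^\top Vz)zz^\top],\quad B_n=E_n[b\,zz^\top]. \tag{2}
$$

Let $V_n^{rc}$ and $V_n^{cx}$ be any global minimizers of $L_n$ over $V\succeq0$, with and without the rank constraint. The two estimated subspaces are given by $P_n^{rc}=\Pi_r(V_n^{rc})$ and $P_n^{cx}=\Pi_r(V_n^{cx})$.

We first treat deterministic data of the form

$$
\mathcal T_n=t_n\mathcal T_0+\delta_n(\mathcal T'+o(1)),\qquad B_n=\beta_nI+\delta_n(B'+o(1)), \tag{3}
$$

where $t_n\to t>0$, $\beta_n\to\beta>0$ and $0<\delta_n\to0$. Put $a_j=\beta/((j+2)t)$, and let $L_n^0$ be (2) with data $t_n\mathcal T_0$ and $\beta_nI$. The next proof is the usual selection argument for a perturbed problem with nonunique solutions; see [13].

**Proposition 1.** *Under (3), the following statements hold.*

*(1) Every accumulation point of $P_n^{cx}$ maximizes $\langle P,B'-a_d\mathcal T'I\rangle$ over $\mathcal P_r$.*

*(2) Every accumulation point of $P_n^{rc}$ minimizes over $\mathcal P_r$ the function*
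$$\Psi(P)=a_r^2\langle P,\mathcal T'P\rangle-2a_r\langle B',P\rangle .$$

*Proof.* Put $a_{j,n}=\beta_n/((j+2)t_n)$. For large $n$ the operators $\mathcal T_n$ are uniformly positive definite, so all the minimizers exist and are bounded.

For (1), $\mathcal T_n^{-1}B_n\to a_dI\succ0$, so eventually $V_n^{cx}=\mathcal T_n^{-1}B_n$. Since $\mathcal T_0I=(d+2)I$,
$$V_n^{cx}-a_{d,n}I=\delta_n\big((t\mathcal T_0)^{-1}(B'-a_d\mathcal T'I)+o(1)\big).$$
Now use $\mathcal T_0^{-1}X\simeq X/2$.

For (2), a feasible $V$ satisfies $\|V\|^2\ge(\operatorname{tr}V)^2/r$, with equality exactly for multiples of elements of $\mathcal P_r$. Minimizing over the trace shows that the rank constrained minimizers of $L_n^0$ form the set $a_{r,n}\mathcal P_r$. Let $Q(V)=\langle V,\mathcal T'V\rangle-2\langle B',V\rangle$. For each $P\in\mathcal P_r$, optimality gives
$$0\le L_n^0(V_n^{rc})-L_n^0(a_{r,n}P)\le\delta_n\big(Q(a_rP)-Q(V_n^{rc})+o(1)\big).$$
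Hence any accumulation point of $V_n^{rc}$ has the form $a_r\bar P$ with $\bar P\in\mathcal P_r$, and $Q(a_r\bar P)\le Q(a_rP)$. Along the same subsequence $P_n^{rc}\to\bar P$. ∎

**Remark 1.** If (3) holds with $o_P(1)$ remainders, then the projectors approach the corresponding sets of optimizers. Indeed, every subsequence has a further subsequence along which (3) holds almost surely.

## 3 Moments of the neighborhood graph

Put
$$e_q=\vartheta\Big(1+\frac qd\Big),\qquad m_q=\int p^{2-e_q},\qquad M=\frac1{m_4}\int Df^\top Df\;p^{2-e_4},$$
with integrals over the support. If $f(x)=f(P_0x)$ for some $P_0\in\mathcal P_r$ and $\operatorname{rank}M=r$, then $\Pi_r(M)=P_0$. This is the subspace one wants to recover.

### 3.1 Fluctuations of edge averages

We begin with a standard description of the nearest neighbor rule under (B); see [14]. Let $R_\eta(x)$ be the radius of the ball about $x$ that has probability $\omega\eta^d$. A ball of radius $\rho\le\operatorname{diam}\Omega$ centered in $\Omega$ has probability at least a constant times $\rho^d$. Thus $R_\eta(x)\le C_0\eta$.

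Given $x_i=x$, the distance to the $(k+1)$-th neighbor is $R_\eta(x)$, where $\omega\eta^d$ has the law $\operatorname{Beta}(k+1,n-k-1)$, whatever $x$ is. Given also $\eta$, the $k$ nearest neighbors, in random order, are independent with density proportional to $p$ on that ball. The Beta moments give

$$\eta/h\to1\quad\text{in every }L^q,\ q<\infty. \tag{4}$$

**Lemma 1.** *Under (B) or (S), suppose an edge function satisfies $|\psi_{ij}|\le C(1+\|z\|)^4(1+\|\xi_i\|^2+\|\xi_j\|^2)$. Then $\operatorname{Var}(E_n\psi)=O(1/n)$.*

*Proof.* Let $Z=nk\,E_n\psi$. For $\vartheta=0$, terms indexed by disjoint pairs are independent. There are $O(n^2)$ covariances of size $O(h^d)$ from equal pairs, and $O(n^3)$ of size $O(h^{2d})$ from pairs sharing one index. Hence $\operatorname{Var}Z=O(nk^2)$.

For $\vartheta=1$, let $Z^{(l)}$ be the sum after observation $l$ is deleted and the graph is rebuilt. The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z^{(l)})^2$. By Stone's lemma, a point is among the $k$ nearest neighbors of at most $C_dk$ others. Both results are in [14].

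Deleting $l$ removes its outgoing edges. It also replaces each edge $(i,l)$ by $(i,i^*)$, where $i^*$ is the $(k+1)$-th neighbor of $i$. Only $O(k)$ terms change, so Cauchy–Schwarz gives
$$\sum_l(Z-Z^{(l)})^2\le Ck\Big(\sum_i\sum_{j\in\mathcal N(i)}\psi_{ij}^2+k\sum_i\psi_{ii^*}^2\Big).$$
By (4) and the moment assumption on the noise, the expectation is $O(nk^2)$. ∎

### 3.2 Expansion of the means

Let $\nu$ be the outer unit normal of $\partial\Omega$, and let $\theta$ be uniform on the unit sphere.

**Lemma 2.** *Let $\varphi$ be a homogeneous polynomial of degree $q\in\{0,2,4\}$.*

*(1) Under (B), there are numbers $m_{q,n}\to m_q$, independent of $\varphi$, such that*
$$
\mathbb E E_n\varphi(z)=m_{q,n}\operatorname{av}[\varphi]-\frac{hd}{d+q+1}\int_{\partial\Omega}p^{2-e_{q+1}}\int_0^1\frac{\mathbb E[\varphi(\theta)1_{\theta\cdot\nu>w}]}{F(w)^{e_{q+1}}}\,dw\,dS+o(h).
$$

*(2) Under (S), with $G=\int\nabla p\nabla p^\top/\int p^2$,*
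$$\mathbb E E_n\varphi(z)=\Big(1-\frac1n\Big)m_q\operatorname{av}[\varphi]-\frac{h^2m_q}2\operatorname{av}[\varphi(z)\,z^\top Gz]+o(h^2).$$

*(3) In both cases,*
$$h^{-2}\,\mathbb EE_n\big[\|f(x_j)-f(x_i)\|^2\varphi(z)\big]\to\int p^{2-e_{q+2}}\operatorname{av}\big[\|Df(x)z\|^2\varphi(z)\big]\,dx .$$

*Proof.* For $\vartheta=0$ put $R_\eta=\eta$ and $C_0=1$. Define
$$I_\eta(x)=\frac{p(x)}\omega\int_{\|v\|\le R_\eta(x)/\eta}\varphi(v)\,p(x+\eta v)\,dv .$$
Then $\mathbb EE_n\varphi$ equals $(1-1/n)\int I_h$ for $\vartheta=0$, and $\mathbb E[(\eta/h)^q\int I_\eta]$ for $\vartheta=1$.

For (1), first let $\eta\to0$ deterministically. At distance more than $C_0\eta$ from the boundary, $p(x+\eta v)=p(x)+\eta\nabla p(x)\cdot v+o(\eta)$ uniformly. The linear term is odd, so it contributes neither to the mass of the ball nor to $I_\eta$. Therefore, uniformly in this region,
$$R_\eta/\eta=p^{-\vartheta/d}+o(\eta),\qquad I_\eta=p^{2-e_q}\operatorname{av}[\varphi]+o(\eta).$$

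In the remaining strip write $x=\zeta-\eta\tau\nu(\zeta)$, with $\zeta\in\partial\Omega$ and $0<\tau<C_0$. The volume element is $\eta(1+o(1))\,d\tau\,dS$. For a polytope, first discard the points within $2C_0\eta$ of two facet hyperplanes, which have volume $O(\eta^2)$.

For almost every $v$ we have $p(x+\eta v)\to p(\zeta)1_{v\cdot\nu\le\tau}$. Hence $R_\eta(x)/\eta$ tends to the unique root of $\rho^d(p(\zeta)F(\tau/\rho))^\vartheta=1$, whose left side is strictly increasing in $\rho$. In polar coordinates, $I_\eta-p^{2-e_q}\operatorname{av}[\varphi]$ therefore converges boundedly to
$$
d\,p^2\,\mathbb E\Big[\varphi(\theta)\int_0^\infty\rho^{d+q-1}\Big(1_{\rho\theta\cdot\nu\le\tau}\,1_{\rho^d(pF(\tau/\rho))^\vartheta\le1}-1_{\rho^dp^\vartheta\le1}\Big)d\rho\Big],
$$
where $p=p(\zeta)$. This expression vanishes for $\tau>C_0$. Integrate it over $\tau>0$ and substitute $\tau=\rho w$. The integrand vanishes for $w\ge1$, and integration in $\rho$ gives
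$$
\frac{d\,p^{2-e_{q+1}}}{d+q+1}\int_0^1\mathbb E\Big[\varphi(\theta)\big(F(w)^{-e_{q+1}}1_{\theta\cdot\nu\le w}-1\big)\Big]dw .
$$

We have thus expanded $\int I_\eta$ up to a remainder $\eta\,\epsilon(\eta)$, where $\epsilon$ is bounded and tends to zero at $0$. By (4) the expansion can be averaged over $\eta$. Finally, write $1_{\theta\cdot\nu\le w}=1-1_{\theta\cdot\nu>w}$ and collect all multiples of $\operatorname{av}[\varphi]$ in $m_{q,n}$.

For (2), use
$$\int p(x)p(x+hz)\,dx=\int p^2-\tfrac12\|p(\cdot+hz)-p\|_{L^2}^2 .$$
The difference quotients converge in $L^2$ to $z\cdot\nabla p$, and their norms are at most $\|z\|\,\|\nabla p\|_{L^2}$.

For (3), replace $\varphi(v)$ in $I_\eta$ by $\eta^{-2}\|f(x+\eta v)-f(x)\|^2\varphi(v)$, and $q$ by $q+2$. The new integrand converges boundedly to $\|Df(x)v\|^2\varphi(v)$. Apply dominated convergence and (4), using under (S) the continuity of translations in $L^2$. ∎

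Gaussian moments give $\operatorname{av}[zz^\top]=I/(d+2)$ and $\operatorname{av}[(z^\top Vz)zz^\top]=\mathcal T_0V/((d+2)(d+4))$. Also, the conditional mean of $b$ given the covariates is $2\sigma^2+\|f(x_j)-f(x_i)\|^2$. Lemmas 1 and 2 therefore show that $\mathcal T_n\to t\mathcal T_0$ and $B_n\to\beta I$ in probability, with

$$
t=\frac{m_4}{(d+2)(d+4)},\qquad\beta=\frac{2\sigma^2m_2}{d+2},\qquad a_j=\frac{2\sigma^2(d+4)m_2}{(j+2)m_4}. \tag{5}
$$

They also give

$$E_n[(b-2\sigma^2)zz^\top]=h^2\big(t\,\mathcal T_0M+o(1)\big)+O_P(n^{-1/2}). \tag{6}$$

### 3.3 Moments of a spherical cap

**Lemma 3.** *Let $P\in\mathcal P_r$ and $u=\|P\nu\|^2$. Up to terms depending only on $d,r,w$,*
$$d\,\mathbb E[\|P\theta\|^21_{\theta\cdot\nu>w}]=wF'(w)\,u,$$
$$d\,\mathbb E[\|P\theta\|^41_{\theta\cdot\nu>w}]=\frac{wF'(w)}{d+1}\Big(2(r+2)(1-w^2)u+\big((d+4)w^2-3\big)u^2\Big).$$

*Proof.* Write $\theta=s\nu+\sqrt{1-s^2}\,\theta'$, where $\theta'$ is uniform on the unit sphere of $\nu^\perp$. Then
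$$
\mathbb E\|P\theta'\|^2=\frac{r-u}{d-1},\quad
\mathbb E(\nu^\top P\theta')^2=\frac{u-u^2}{d-1},\quad
\mathbb E\|P\theta'\|^4=\frac{r(r+2)-2(r+2)u+3u^2}{d^2-1}.
$$
Omitting terms free of $u$, we obtain $\mathbb E[\|P\theta\|^2\mid s]=(ds^2-1)u/(d-1)$ and
$$
(d^2-1)\,\mathbb E[\|P\theta\|^4\mid s]=2(r+2)(1-s^2)\big((d+2)s^2-1\big)u+\big((d+2)(d+4)s^4-6(d+2)s^2+3\big)u^2 .
$$
The density of $s$ is $\frac{d-1}dF'(0)(1-s^2)^{(d-3)/2}$. Consider the three polynomials
$$ds^2-1,\qquad(1-s^2)((d+2)s^2-1),\qquad(d+2)(d+4)s^4-6(d+2)s^2+3 .$$
Their integrals over $[w,1]$ against $(1-s^2)^{(d-3)/2}$ equal $w(1-w^2)^{(d-1)/2}$ times $1$, $1-w^2$ and $(d+4)w^2-3$ respectively, as differentiation confirms. The formulas follow. ∎

## 4 Convergence analysis for the RCSDPP and the SSDPP

### 4.1 Covariates with bounded support

Define the constants
$$
\gamma_j=\int_0^1\frac{wF'(w)}{F(w)^{e_j}}\,dw,\qquad\gamma'=\int_0^1\frac{w^3F'(w)}{F(w)^{e_5}}\,dw,\qquad\Lambda=\frac{(d+3)(d+4)}{(d+1)(d+5)}.
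$$
On $\partial\Omega$ put $\chi=(m_2/m_4)\,p^{-2\vartheta/d}$ and
$$
A_1=2\gamma_3-2\Lambda\chi(\gamma_5-\gamma'),\qquad A_2=\Lambda\chi\big(3\gamma_5-(d+4)\gamma'\big),\qquad A_3=\frac{d+1}{d+2}\Lambda\chi\gamma_5-\gamma_3 .
$$
If $p$ is uniform or $\vartheta=0$, then $\chi=1$, and the $A_i$ depend only on $d$ and $\vartheta$.

**Theorem 1.** *Assume (B) and $\sigma>0$. The following statements hold.*

*(1) $P_n^{rc}$ approaches the set of minimizers over $\mathcal P_r$ of*
$$\Phi(P)=\int_{\partial\Omega}p^{2-e_3}\Big(A_1\|P\nu\|^2+\frac{A_2}{r+2}\|P\nu\|^4\Big)dS .$$

*(2) $P_n^{cx}$ approaches the set of maximizers over $\mathcal P_r$ of $\langle P,N\rangle$, where*
$$N=\int_{\partial\Omega}p^{2-e_3}A_3\,\nu\nu^\top dS .$$

*Neither $\Phi$ nor $N$ depends on $f$ or on the law of the noise.*

*Proof.* Since $n^{-1/2}=o(h)$, Lemmas 1 and 2 and (6) give (3) in probability with $\delta_n=h$. The term containing $f$ is $O(h^2)$ and belongs to the remainder.

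The first formula of Lemma 3, for rank one projectors, extends by linearity to all quadratic forms. Apply Lemma 2(1) to $z^\top Vz$, to $\|z\|^2z^\top Vz$ and to $\|Pz\|^4$. With $u=\|P\nu\|^2$ this gives
$$
B'\simeq-\frac{2\sigma^2\gamma_3}{d+3}\int_{\partial\Omega}p^{2-e_3}\nu\nu^\top dS,\qquad
\mathcal T'I\simeq-\frac{\gamma_5}{d+5}\int_{\partial\Omega}p^{2-e_5}\nu\nu^\top dS,
$$
$$
\langle P,\mathcal T'P\rangle=\text{const}-\int_{\partial\Omega}p^{2-e_5}\,\frac{2(r+2)(\gamma_5-\gamma')u+((d+4)\gamma'-3\gamma_5)u^2}{(d+1)(d+5)}\,dS .
$$
Substituting (5), we find
$$\Psi=\text{const}+\frac{2\sigma^2a_r}{d+3}\,\Phi,\qquad B'-a_d\mathcal T'I\simeq\frac{2\sigma^2}{d+3}\,N .$$
Proposition 1 and Remark 1 finish the proof. ∎

**Remark 2.** The function $\Phi$ is analytic on the connected manifold $\mathcal P_r$. Unless it is constant, its minimizers form a null set, and the RCSDPP is inconsistent for almost every true subspace $P_0$. If $\Phi$ is constant, as for the uniform law on a ball, statement (1) gives no information. The same holds for statement (2) when $N\simeq0$.

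### 4.2 Covariates with a smooth density

Without a jump in the density, the anisotropy of the graph has the same order as the signal.

**Theorem 2.** *Assume (S), $\sigma>0$ and $nh^4\to\infty$. Then $P_n^{rc}$ and $P_n^{cx}$ approach the sets of maximizers over $\mathcal P_r$ of $\langle P,M^{rc}\rangle$ and $\langle P,M^{cx}\rangle$ respectively, where*
$$M^{rc}=M-\frac{2\sigma^2}{d+6}\,G,\qquad M^{cx}=M+\frac{4\sigma^2}{(d+2)(d+6)}\,G .$$

*Proof.* Lemmas 1 and 2 and (6) give (3) in probability with $\delta_n=h^2$ and
$$B'=t\,\mathcal T_0(M-\sigma^2G),\qquad\mathcal T'V=-\frac{m_4}2\operatorname{av}[(z^\top Gz)(z^\top Vz)zz^\top].$$
For symmetric $X,Y,Z$, Wick's formula shows that $\operatorname{av}[(z^\top Xz)(z^\top Yz)(z^\top Zz)]$ equals
$$
\frac{\operatorname{tr}X\operatorname{tr}Y\operatorname{tr}Z+2\big(\langle Y,Z\rangle\operatorname{tr}X+\langle X,Z\rangle\operatorname{tr}Y+\langle X,Y\rangle\operatorname{tr}Z\big)+8\operatorname{tr}(XYZ)}{(d+2)(d+4)(d+6)} .
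$$
Hence
$$\mathcal T'I\simeq-t\,\frac{d+4}{d+6}\,G,\qquad\langle P,\mathcal T'P\rangle=\text{const}-\frac{2t(r+2)}{d+6}\langle P,G\rangle .$$
Here $m_2=m_4$, so (5) yields $\Psi(P)=\text{const}-4ta_r\langle P,M^{rc}\rangle$ and $B'-a_d\mathcal T'I\simeq2tM^{cx}$. Apply Proposition 1 and Remark 1. ∎

### 4.3 The s-iPDCA started from the relaxation

Consider the s-iPDCA of [3] on the normalized problem (2). At a stability center $V$, with $P=\Pi_r(V)$, it computes the trial point

$$
X=\arg\min_{Y\succeq0}\;L_n(Y)+c\langle I-P,Y\rangle+\frac\alpha2\|Y-V\|^2-\langle\Delta,Y\rangle, \tag{7}
$$

where $\|\Delta\|\le\epsilon_l$ at iteration $l$. The sieving test then either makes $X$ the new center or keeps $V$. In [3] the initial point is an approximate solution of the relaxation.

**Theorem 3.** *Assume (3), and fix $\alpha,c_0>0$. There are $C,\bar\epsilon>0$ such that the following holds for all large $n$. Start at $V^0\succeq0$ with $\|V^0-V_n^{cx}\|\le\bar\epsilon$. Use error bounds $\epsilon_l\le\bar\epsilon$ and any penalty parameters $c\ge c_0$, which may vary between iterations. Then the $l$-th trial point satisfies*
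$$\|\Pi_r(X^l)-\Pi_r(V^0)\|\le C\,(l\delta_n+\epsilon_1+\dots+\epsilon_l).$$

*Proof.* In this proof write $t,\beta$ for $t_n,\beta_n$, and put $b_0=\beta/(4t+\alpha+2td)$. Call $V\succeq0$ *admissible* if its eigenvalues $u_1\ge\dots\ge u_d$ satisfy $u_1\le\beta/t$ and $u_1-u_r\le b_0$. Since $V_n^{cx}\to a_dI$, the initial point is admissible for small $\bar\epsilon$ and large $n$.

Let $V$ be admissible, and let $\bar X$ solve (7) with $L_n^0$ in place of $L_n$ and $\Delta=0$. By the optimality condition, $(4t+\alpha)\bar X$ is the positive part of
$$(2\beta-2t\operatorname{tr}\bar X)I+\alpha V-c(I-P).$$
Thus $\bar X$ has the eigenvectors of $V$, with the nonincreasing eigenvalues
$$v_i=\frac{[\,2\beta-2t\operatorname{tr}\bar X+\alpha u_i-c1_{i>r}\,]_+}{4t+\alpha}.$$
Using $0\le\operatorname{tr}\bar X\le dv_1$, we obtain

$$2b_0\le v_1\le\frac\beta t-\frac{2\beta}{4t+\alpha},\qquad v_1-v_r\le\frac{\alpha b_0}{4t+\alpha}. \tag{8}$$

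In particular $v_r\ge b_0$, so $v_r-v_{r+1}\ge g_0:=\min\{b_0,c_0/(4t+\alpha)\}$ and $\Pi_r(\bar X)=P$.

The objective in (7) is $\alpha$-strongly convex, and $\bar X$ is bounded by (8). Hence
$$\|X-\bar X\|\le\alpha^{-1}\big(\|\nabla(L_n-L_n^0)(\bar X)\|+\epsilon_l\big)\le C(\delta_n+\epsilon_l).$$
By the margins in (8), $X$ is admissible for small $\bar\epsilon$ and large $n$. The Davis–Kahan inequality [15, Theorem 2] gives $\|\Pi_r(X)-P\|\le2\sqrt2\,\|X-\bar X\|/g_0$. A null step leaves the center unchanged, so induction proves the claim. ∎

**Remark 3.** Under (B) with $\sigma>0$ we have $\delta_n=h$. Suppose that $V^0=V_n^{cx}$ and that the sum of the error bounds tends to zero. Then after $o(1/h)$ iterations the computed subspace is still $P_n^{cx}+o_P(1)$. Whenever the two models have different limits, reaching the subspace of the global minimizer takes at least order $(n/k)^{1/d}$ iterations.

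### 4.4 A consistent correction

The biases in Theorems 1 and 2 come from the constant $2\sigma^2$ in the mean of $b$. It suffices to remove this constant with error $o(h^2)$, which an extrapolation in the manner of [12] achieves.

> **Algorithm 1** (corrected RCSDPP)
>
> **Step 0.** Compute the averages $\bar b_k$ and $\bar b_{2k}$ of $\|y_j-y_i\|^2$ over the edges of the graphs with parameters $k$ and $2k$.
>
> **Step 1.** Set $\hat s=(2^{2/d}\bar b_k-\bar b_{2k})/(2^{2/d}-1)$.
>
> **Step 2.** Solve (1) with $\|y_j-y_i\|^2-\hat s$ in place of $\|y_j-y_i\|^2$.

Only the data vector changes, so the solver of [3] applies without modification.

**Theorem 4.** *Assume (B) or (S), $\sigma\ge0$ and $nh^4\to\infty$. Let $M=\sum_i\lambda_iq_iq_i^\top$ be a spectral decomposition with nonincreasing eigenvalues and $\lambda_r>\lambda_{r+1}$. Then the global minimizers in Step 2 converge in probability to*
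$$\sum_{i=1}^r\Big(\lambda_i+\frac{\lambda_{r+1}+\dots+\lambda_d}{r+2}\Big)q_iq_i^\top ,$$
*and the minimizer of the corrected relaxation converges in probability to $M$. In particular, both estimated projectors converge to $\Pi_r(M)$.*

*Proof.* Lemmas 1 and 2 with $q=0$ give $\bar b_k=2\sigma^2+C_fh^2+o_P(h^2)$ for a constant $C_f$. Doubling $k$ multiplies $h^2$ by $2^{2/d}$, so $\hat s=2\sigma^2+o_P(h^2)$. By (6), $h^{-2}E_n[(b-\hat s)zz^\top]\to t\mathcal T_0M$ in probability.

Divide the corrected objective by $kh^4$. Up to an additive constant, it is a quadratic whose coefficients converge in probability to those of
$$t\big((\operatorname{tr}(U-M))^2+2\|U-M\|^2\big).$$
This function is coercive, so the minimizers over any fixed closed set approach its minimizers over that set. On the semidefinite cone the minimizer is $M$.

Now let $U$ have eigenvalues $u_1\ge\dots\ge u_r\ge0=u_{r+1}=\dots=u_d$. Fan's inequality gives $\|U-M\|^2\ge\sum_i(u_i-\lambda_i)^2$, with equality exactly when $U$ and $M$ have a common ordered eigenbasis. The resulting strictly convex function of $u_1,\dots,u_r$ is minimized at $u_i=\lambda_i+\sum_{j>r}\lambda_j/(r+2)$. The gap $\lambda_r>\lambda_{r+1}$ makes the minimizing matrix unique. ∎

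## 5 Comparing the two models on explicit designs

We return to the uncorrected models, with $\sigma>0$. The first two designs are uniform, so we need the signs of the constants $A_i$ when $\chi=1$.

**Proposition 2.** *If $\chi=1$, the following statements hold.*

*(1) $A_2>0$, $A_3>0$ and $(d+4)A_1+2A_2>0$.*

*(2) $A_1>0$ if $\vartheta=0$, or if $\vartheta=1$ and $d\ge50$.*

*Proof.* Let $w$ have density proportional to $wF'(w)$ on $[0,1]$. Then $\mathbb Ew^2=2/(d+3)$. Since $F^{-e_5}$ is nonincreasing, Chebyshev's association inequality gives $\gamma'\le2\gamma_5/(d+3)$, and so $A_2>0$. Next, $A_3>0$ because $\gamma_5\ge\gamma_3$ and $(d+3)(d+4)>(d+2)(d+5)$. For $\vartheta=0$ we have $A_1=2\gamma_3/(d+5)$, which settles that case.

Let $\vartheta=1$. The variable $v=F(w)$ has density proportional to $F^{-1}(v)$ on $[\frac12,1]$. This function is convex and vanishes at $\frac12$, so $F^{-1}(v)/(v-\frac12)$ is nondecreasing. We will use twice that reweighting a law by a nondecreasing factor cannot increase the mean of a decreasing function.

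The ratio $\gamma_5/\gamma_3$ is the mean of $v^{-2/d}$ under the weight $F^{-1}(v)v^{-e_3}$. Since $e_3<3$, the mean of $1/v$ under this weight is at most
$$\frac{\int_{1/2}^1(v-\frac12)v^{-4}\,dv}{\int_{1/2}^1(v-\frac12)v^{-3}\,dv}=\frac{1/3}{1/4}.$$
By Jensen's inequality,
$$\frac{\gamma_5}{\gamma_3}\le\Big(\frac43\Big)^{2/d}\le1+\frac2{3d}<\frac{d+5}{d+3}.$$
This proves (1), because $(d+4)A_1+2A_2=2(d+4)\big(\gamma_3-\frac{d+3}{d+5}\gamma_5\big)$.

For (2), $A_1$ is a positive multiple of
$$\Lambda\,\mathbb E[w^2v^{-e_5}]-\mathbb E[v^{-e_5}(\Lambda-v^{2/d})].$$
The first term is at least $2(d+4)/((d+1)(d+5))$. For $d\ge5$ we have $\Lambda-1=(d+7)/((d+1)(d+5))\ge1/d$, and therefore
$$v^{-e_5}(\Lambda-v^{2/d})\le2^{5/d}(\Lambda-1)\,\frac{1+2\ln(1/v)}v .$$
The last fraction is decreasing in $v$. Its mean is at most its mean under the density $8(v-\frac12)$, which is $12-12\ln2-4\ln^22<1.761$. It remains to check that
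$$1.761\cdot2^{5/d}\,\frac{d+7}{d+4}<2 .$$
The left side decreases in $d$ and is below $1.993$ at $d=50$. ∎

### 5.1 The cube

**Theorem 5.** *Let $x$ be uniform on $[-\frac12,\frac12]^d$, with either neighborhood rule. Suppose that $f$ depends only on the first $r$ coordinates and that $\operatorname{rank}M=r$. Let $P_0$ be the projector onto these coordinates. The following limits hold in probability.*

*(1) Every diagonal entry of $P_n^{rc}$ tends to $r/d$. In particular $\langle P_n^{rc},P_0\rangle\to r^2/d$, which is the mean overlap of a uniformly random projector with $P_0$.*

*(2) If $nh^4\to\infty$, in particular if $d\ge4$, then $P_n^{cx}\to P_0$.*

*Proof.* Summing over the $2d$ facets gives
$$\Phi(P)=2rA_1+\frac{2A_2}{r+2}\sum_iP_{ii}^2 .$$
We have $A_2>0$ and $\sum_iP_{ii}=r$. By the Schur–Horn theorem, some element of $\mathcal P_r$ has constant diagonal. Hence the minimizers of $\Phi$ are exactly the projectors with constant diagonal, and (1) follows from Theorem 1.

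For (2), the law of the covariates and their graph is invariant under signed permutations of the coordinates. Thus $\mathbb EE_n[zz^\top]$ and $\mathbb E\mathcal T_nI$ are exact multiples of $I$. Define $\tilde a_n\to a_d$ by
$$2\sigma^2\,\mathbb EE_n[zz^\top]=\tilde a_n\,\mathbb E\mathcal T_nI .$$
With probability tending to one, $V_n^{cx}=\mathcal T_n^{-1}B_n$. Then (6) and Lemma 1 give
$$\mathcal T_n(V_n^{cx}-\tilde a_nI)=h^2\big(t\mathcal T_0M+o_P(1)\big).$$
So $V_n^{cx}=\tilde a_nI+h^2(M+o_P(1))$, and its leading projector tends to $\Pi_r(M)=P_0$. ∎

The true projector $P_0$ is in fact a global *maximizer* of $\Phi$. Under the conditions of (2), the s-iPDCA stopped as in Remark 3 is consistent on the cube, although the global minimizer of the problem it is solving is not.

### 5.2 Ellipsoids

**Theorem 6.** *Let $x$ be uniform on an ellipsoid with semi-axes $\ell_1\ge\dots\ge\ell_d$, where $\ell_r>\ell_{r+1}$ and $\ell_{d-r}>\ell_{d-r+1}$. Let $P_{\rm long}$ and $P_{\rm short}$ project onto the $r$ longest and the $r$ shortest axes. Suppose that*

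$$(d+4)A_1\ell_1^2+2A_2\ell_d^2>0. \tag{9}$$

*Then, for every $f$, $P_n^{rc}\to P_{\rm long}$ and $P_n^{cx}\to P_{\rm short}$ in probability. Moreover, $P_{\rm short}$ is the unique maximizer of $\Phi$.*

By Proposition 2, condition (9) holds for every ellipsoid under the ball rule, and for every ellipsoid under the nearest neighbor rule when $d\ge50$. In the remaining cases it holds whenever $\ell_1/\ell_d$ is below a constant greater than one that depends only on $d$. For $2r\le d$ the two limits are orthogonal.

*Proof.* Let $D=\operatorname{Diag}(\ell_1,\dots,\ell_d)$ and $g\sim N(0,D^{-2})$. Parametrizing the boundary by $D\theta$ shows that $\int_{\partial\Omega}\psi(\nu)\,dS$ is a fixed positive multiple of $\mathbb E[\|g\|\,\psi(g/\|g\|)]$. Thus $\Phi(P)$ is a positive multiple of
$$\mathbb E\Big[\|g\|^{-3}\Big(A_1\|Pg\|^2\|g\|^2+\frac{A_2}{r+2}\|Pg\|^4\Big)\Big].$$
Insert $\|g\|^{-3}=\text{const}\int_0^\infty\lambda^{1/2}e^{-\lambda\|g\|^2/2}\,d\lambda$. By Wick's formula, $\Phi$ is a mixture with positive weights, over $S=(D^2+\lambda I)^{-1}$, of the functions
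$$
\Phi_S(P)=A_1\big[\operatorname{tr}S\operatorname{tr}(PS)+2\operatorname{tr}(PS^2)\big]+\frac{A_2}{r+2}\big[(\operatorname{tr}PS)^2+2\operatorname{tr}(PSPS)\big].
$$
In the same way, $N$ is a positive mixture of the matrices $A_3((\operatorname{tr}S)S+2S^2)$. Their $i$-th diagonal entries are strictly decreasing in $\ell_i$. Hence $\Pi_r(N)=P_{\rm short}$, uniquely.

Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $S$, so that $\mu_d/\mu_1\le\ell_1^2/\ell_d^2$. Take $P\ne P'$ in $\mathcal P_r$ with either $P=P_{\rm long}$ or $P'=P_{\rm short}$. By Ky Fan's principle and the gap assumptions,
$$\tau:=\operatorname{tr}((P'-P)S)>0 .$$

By Cauchy interlacing, the eigenvalues of the compression of $S$ to the range of $P'$ dominate those for $P$ one by one. In passing from $P$ to $P'$, the second bracket of $\Phi_S$ therefore increases by at least $2(r+2)\mu_1\tau$.

The functions $\mu^2$ and $2\mu_d\mu-\mu^2$ are increasing on $[0,\mu_d]$. Ky Fan's principle applied to $S^2$ and $2\mu_dS-S^2$ gives $0\le\operatorname{tr}((P'-P)S^2)\le2\mu_d\tau$. So the first bracket increases by an amount between $0$ and $(d+4)\mu_d\tau$. By (9) and $A_2>0$,
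$$\Phi_S(P')-\Phi_S(P)\ge\tau\big(2A_2\mu_1+(d+4)\min\{A_1,0\}\,\mu_d\big)>0 .$$
Thus $P_{\rm long}$ is the unique minimizer of $\Phi$, and $P_{\rm short}$ is its unique maximizer. Apply Theorem 1. ∎

### 5.3 Gaussian covariates

Use the ball rule with $nh^4\to\infty$. For $x\sim N(0,\Sigma)$, the normalized density $p^2/\int p^2$ is that of $N(0,\Sigma/2)$, so $G=\Sigma^{-1}/2$. Take $r=1$, let $f(x)$ be the first coordinate of $x$, and put
$$\Sigma=\operatorname{Diag}(v_1,v_2,\dots,v_2),\qquad\varrho=\sigma^2(1/v_1-1/v_2).$$
Theorem 2 gives the following behavior of the estimated direction.

| Range of $\varrho$ | RCSDPP | SSDPP |
|---|---|---|
| $\varrho>d+6$ | asymptotically orthogonal to the truth | consistent |
| $-\frac12(d+2)(d+6)<\varrho<d+6$ | consistent | consistent |
| $\varrho<-\frac12(d+2)(d+6)$ | consistent | asymptotically orthogonal to the truth |

In this example the rank constraint helps when the relevant direction has the larger variance, and harms when it has the smaller one.

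## 6 Conclusion

With noisy responses, the RCSDPP and its convex relaxation can estimate different subspaces, and neither is consistent in general. On bounded supports the limit problem of the RCSDPP depends on the design alone. On the cube this makes the global minimizer no better than a random projection, although the relaxation succeeds. The s-iPDCA started from the relaxation keeps the relaxed subspace for a number of iterations that grows with the sample size. After one scalar is subtracted from the data vector, both models estimate the leading eigenspace of the averaged gradient outer product.

These results concern regression with additive noise in fixed dimension, and $h$ tends to zero slowly when $d$ is large. They do not cover the kernel classification experiments of [3], where $d$ exceeds $n$, or nearest neighbor graphs on unbounded supports. We do not claim that the bound $d\ge50$ in Proposition 2 is sharp.
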